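# Selection rules cannot replace the endpoint condition for multivalued mappings in Hilbert spaces of dimension at least four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for Mann-type iterations of multivalued nonexpansive mappings usually need the endpoint condition $Tp=\{p\}$. We ask whether it can be avoided by choosing the points of $Tx$ well. Fix weights with divergent sum, and any rule that makes these choices from the values of $T$ seen so far. In every Hilbert space of dimension at least four, we construct a nonexpansive mapping of the whole space, with compact convex values and with fixed points, whose proximal SP-iterates tend to infinity. In the plane, for weights bounded away from $0$ and $1$ and proximal parameters bounded away from $0$, we construct a rule whose iterates are bounded and approach the solution set whenever it is nonempty. Choosing nearest points can fail to give convergence even on a planar disc.

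**2020 Mathematics Subject Classification:** 47H04, 47H09, 47H10, 47J26.

**Keywords:** Proximal point algorithm, SP-iteration, multivalued mapping, endpoint condition, selection rule.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given a proper convex lower semicontinuous function $f$ on $C$ and compact-valued nonexpansive self-mappings $T_1,T_2,T_3$ of $C$, we seek a point of
$$\mathcal F=F(T_1)\cap F(T_2)\cap F(T_3)\cap\arg\min f .$$

Minimizers of $f$ can be approximated by the proximal point algorithm of Martinet [7] and Rockafellar [11], which iterates the resolvent $J_\lambda$ of $f$. The SP-iteration of Phuengrattana and Suantai [10] approximates fixed points by three consecutive Mann steps. Aggarwal et al. [1] joined the two methods:
$$\begin{cases}
w_n=J_{\lambda_n}x_n,\\
z_n=(1-\gamma_n)w_n+\gamma_nv_n^1,& v_n^1\in T_1w_n,\\
y_n=(1-\beta_n)z_n+\beta_nv_n^2,& v_n^2\in T_2z_n,\\
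x_{n+1}=(1-\alpha_n)y_n+\alpha_nv_n^3,& v_n^3\in T_3y_n.
\end{cases}\tag{1.1}$$
Their weak convergence theorem is stated for arbitrary selections $v_n^i$. Its proof uses the *endpoint condition* $T_ip=\{p\}$ for $p\in\mathcal F$, in the first line of the proof of [1, Lemma 3.1]. The constant mapping $Tx=[0,1]$ shows that arbitrary selections cannot work without it.

Several ways of choosing the selections have been studied. Sastry and Babu [12] and Panyanak [9] take the point nearest to a fixed point that is already known. Song and Wang [14] take a point close to the preceding selection, and assume the endpoint condition. Shahzad and Zegeye [13] take the point nearest to the iterate. They drop the endpoint condition, but require the resulting nearest point mapping to be nonexpansive; see also [5, 15]. Bargetz, Medjic and Pirk [2] prove convergence of nearest point successive approximations for generic mappings and initial points, and [16] treats the complexity of multivalued contractions. These results do not decide whether some rule for the selections works for all nonexpansive mappings.

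In this paper we show that no such rule exists in dimension at least four.

- If $\dim H\ge4$ and the weights have divergent sum, every rule sends the iterates to infinity for some mapping of $H$ with compact convex values and with fixed points. The rule may have unlimited memory and may be randomized (Theorem 3.3 and Corollary 3.4).
- In infinite dimension, boundedness fails for every scheme that adds up residuals with nonnegative weights of prescribed unbounded total (Theorem 3.5).
- For weights bounded away from $0$ and $1$, every deterministic rule also fails on a compact subset of $\mathbb R^5$, with one mapping and a quadratic $f$ (Theorem 3.6).
- The nearest point rule fails already on a planar disc (Theorem 3.7).

In the opposite direction, we construct a rule in the plane that keeps the iterates bounded and gives $\operatorname{dist}(x_n,\mathcal F)\to0$ whenever $\mathcal F\neq\emptyset$. Here the weights are bounded away from $0$ and $1$, and $\inf\lambda_n>0$ (Theorem 3.9).

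Hiding a small ball from a search is a classical lower bound technique [8], and nested random balls are used in this way in [6]. The use of the perimeter as a potential in Lemma 3.8 comes from nested convex body chasing [4].

## 2. Preliminaries

We write $K(C)$ for the nonempty compact subsets of $C$, $KC(C)$ for the convex ones among them, and $B(c,r)$ for a closed ball. Let $\mathcal H$ be the Pompeiu–Hausdorff metric. A mapping $T:C\to K(C)$ is *nonexpansive* if $\mathcal H(Tx,Ty)\le\|x-y\|$, and $F(T)=\{x:x\in Tx\}$.

We extend $f$ by $+\infty$ outside $C$ and put
$$J_\lambda x=\arg\min_y\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}.$$

**Lemma 2.1.** ([3]) *The mapping $2J_\lambda-I$ is nonexpansive and fixes every minimizer of $f$. If $w=J_\lambda x$, then $f(w)\le f(y)+\lambda^{-1}\langle w-x,y-w\rangle$ for all $y$.*

**Lemma 2.2.** *Let $\{g_\eta\}$ be a family of nonexpansive self-mappings of $H$ such that the set $\{g_\eta(x)\}_\eta$ is compact for each $x$. Then $x\mapsto\overline{\operatorname{conv}}\{g_\eta(x)\}_\eta$ is a nonexpansive mapping into $KC(H)$.*

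Compactness is Mazur's theorem. Nonexpansiveness follows by using the same convex coefficients at both points.

**Definition 2.3.** A *selection rule* chooses each selection as a function of the history of the iteration. The history consists of the points computed so far and the entire sets $T_iu$ evaluated so far, including the current one. The rule is defined on all finite histories, and may know $C$, $f$ and the parameters. No continuity or computability is required. A *randomized rule* also uses a random seed, and its iterates are measurable in the seed when the mappings are fixed.

## 3. Main results

We begin with a function whose zero is expensive to find. A *search* in a Hilbert space $E$ starts at a fixed point $\xi_1$ and chooses $\xi_{n+1}$ as a function of the values $\psi(\xi_1),\dots,\psi(\xi_n)$ of an unknown function $\psi$.

**Lemma 3.1.** *Let $E$ have dimension $m$, where $1\le m\le\infty$, and let the numbers $\Gamma_n\ge0$ satisfy*
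$$\limsup_{n\to\infty}\Gamma_n\,n^{-2/m}=\infty,\tag{3.1}$$
*with $2/\infty=0$. There are a compact convex set $Z\subset B(0,1)$ and a random $1$-Lipschitz function $\psi:E\to[0,1]$ with exactly one zero $s$, which lies in $Z$, such that every search almost surely satisfies:*

(i) $\limsup_n\Gamma_n\min_{j\le n}\psi(\xi_j)^2=\infty$;

(ii) *if $\Gamma_n=n$, then $\inf_n\psi(\xi_n)>0$ or $\sum_n\psi(\xi_n)\|\xi_{n+1}-\xi_n\|=\infty$.*

*Proof.* Put $r_0=1$. We choose inductively increasing integers $N_k$, radii $0<r_k\le r_{k-1}/10$, and finite sets $S_k\subset B(0,r_{k-1}/2)$ with mutual distances at least $5r_k$, so that
$$|S_k|\ge2^kN_k,\qquad \Gamma_{N_k}r_k^2\ge k.\tag{3.2}$$
If $m<\infty$, take $r_k=r_{k-1}(2^kN_k)^{-1/m}/10$ and a maximal separated set $S_k$. A comparison of volumes gives the first inequality. If $m=\infty$, take $r_k=r_{k-1}/10$ and $2^kN_k$ orthogonal vectors of norm $r_{k-1}/2$. In both cases (3.1) gives the second inequality for a suitable $N_k$.

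Choose $s_k\in S_k$ uniformly and independently, and put $c_k=s_1+\dots+s_k$ and $c_0=0$. The balls $B(c_k,r_k)$ decrease to a point $s$. The possible points $s$ form a compact set; let $Z$ be its closed convex hull. Define
$$\psi_k(\xi)=\min\{r_k,\operatorname{dist}(\xi,B(c_k,r_k))\},\qquad\psi=\sup_k\psi_k.$$
Then $\psi$ is $1$-Lipschitz and vanishes only at $s$. Moreover,
$$\psi=\tilde\psi_k:=\max\{\psi_1,\dots,\psi_{k-1},r_k\}\quad\text{outside }B(c_k,2r_k).\tag{3.3}$$

Condition on $s_1,\dots,s_{k-1}$, which determine $\tilde\psi_k$. Call the balls $B(c_{k-1}+z,2r_k)$, $z\in S_k$, *cells*, and call $B(c_k,2r_k)$ the *true cell*. Different cells are at least $r_k$ apart. Run the search on $\tilde\psi_k$, and let $\Omega_k$ be the event that the true cell is among the first $N_k$ different cells visited. Its probability is at most $2^{-k}$. By the Borel–Cantelli lemma, almost surely $\Omega_k$ fails for all large $k$.

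Fix such a $k$. By (3.3), the runs on $\psi$ and on $\tilde\psi_k$ agree up to and including the first visit to the true cell, and $\psi(\xi_j)\ge r_k$ before that visit. If the visit occurs, then $N_k$ other cells were visited earlier. Hence $\min_{j\le N_k}\psi(\xi_j)\ge r_k$, and (3.2) gives (i).

If the visit never occurs, then $\inf\psi(\xi_n)\ge r_k$. Otherwise the path up to the visit has length at least $N_kr_k$, so the sum in (ii) is at least $N_kr_k^2\ge k$. Letting $k\to\infty$ gives (ii). □

On $H=\mathbb R\oplus E$ define
$$g_\eta(a,\xi)=\Big(\sqrt{a^2+\tfrac12\psi(\xi)^2+\tfrac12\|\xi-\eta\|^2},\ \eta\Big),\qquad T_\psi x=\overline{\operatorname{conv}}\{g_\eta(x):\eta\in Z\}.$$
The set $T_\psi(a,\xi)$ depends on $\psi$ only through the number $\psi(\xi)$.

**Lemma 3.2.** *The mapping $T_\psi:H\to KC(H)$ is nonexpansive, and $F(T_\psi)=[0,\infty)\times\{s\}$. If $\|(a,\xi)\|\le R$ and $(b,\eta)\in T_\psi(a,\xi)$, then*
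$$b-|a|\ge\frac{\psi(\xi)^2+\|\xi-\eta\|^2}{4(R+1)}.\tag{3.4}$$

*Proof.* The first coordinate of $g_\eta(a,\xi)$ is the norm $\nu$ of the vector $\big(a,\psi(\xi)/\sqrt2,(\xi-\eta)/\sqrt2\big)$. This vector is a $1$-Lipschitz function of $(a,\xi)$, so Lemma 2.2 applies.

Since $\nu$ is convex and continuous in $\eta$, every $(b,\eta)\in T_\psi(a,\xi)$ satisfies $b\ge\nu$. Also $\nu^2\le R^2+3/2$, so $\nu+|a|\le2R+2$. Writing $\nu-|a|=(\nu^2-a^2)/(\nu+|a|)$ gives (3.4).

By (3.4), a fixed point has $a\ge0$ and $\psi(\xi)=0$. Conversely, $g_s(a,s)=(a,s)$ for $a\ge0$. □

**Theorem 3.3.** *Let $\dim H\ge4$. There is a random nonexpansive mapping $T:H\to KC(H)$, whose fixed point set is a half-line, with the following property. Fix $u_1\in H$ and a rule that chooses both $v_n\in Tu_n$ and $t_n\in[0,1]$ from the history, and let*
$$u_{n+1}=(1-t_n)u_n+t_nv_n.\tag{3.5}$$
*Then almost surely either $\|u_n\|\to\infty$, or $\sum t_n<\infty$ and $\{u_n\}$ converges to a point outside $F(T)$.*

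*Proof.* Write $H=\mathbb R\oplus E$. Since $\dim E\ge3$, condition (3.1) holds for $\Gamma_n=n$. Take $T=T_\psi$, and write $u_n=(a_n,\xi_n)$ and $v_n=(b_n,\eta_n)$. The points $\xi_n$ form a search, so we may assume that Lemma 3.1(ii) holds.

The sequence $\{\xi_n\}$ is bounded because $\eta_n\in Z$, and $\{a_n\}$ is nondecreasing by (3.4). So either $\|u_n\|\to\infty$, or $\{u_n\}$ is bounded and $\{a_n\}$ converges. In the second case (3.4) gives
$$\sum_nt_n\big(\psi(\xi_n)^2+\|\eta_n-\xi_n\|^2\big)<\infty.\tag{3.6}$$
The $n$-th term is at least $2\psi(\xi_n)\|\xi_{n+1}-\xi_n\|$. Lemma 3.1(ii) therefore yields $\inf\psi(\xi_n)>0$, and then (3.6) yields $\sum t_n<\infty$. Thus $\{\xi_n\}$ converges to a point where $\psi>0$. □

**Corollary 3.4.** *Let $\dim H\ge4$, and let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy $\sum(\alpha_n+\beta_n+\gamma_n)=\infty$. For every $x_1\in H$ and every deterministic or randomized selection rule, there is a nonexpansive $T:H\to KC(H)$ with $F(T)\ne\emptyset$ such that (1.1), with $T_1=T_2=T_3=T$ and $f=0$, satisfies $\|x_n\|\to\infty$ almost surely.*

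*Proof.* The sequence $x_1,z_1,y_1,x_2,\dots$ has the form (3.5), which settles the deterministic case. For a randomized rule, each event $\Omega_k$ is defined by runs on finitely many fixed mappings $T_{\tilde\psi_k}$. It is therefore jointly measurable in $\psi$ and the seed. By Fubini's theorem there is one $\psi$ for which almost every seed lies in only finitely many $\Omega_k$. □

For weights bounded away from $0$ and $1$, the choice $v_n=g_s(u_n)$ does give convergence to a fixed point. So good selections exist, but no rule can find them from the history.

The same mappings defeat a much larger class of schemes.

**Theorem 3.5.** *Let $\dim H=m+1\ge2$, and let $\{\Gamma_n\}$ satisfy (3.1). Consider a deterministic procedure that chooses, from the history, points $v_n\in Tu_n$ and*
$$u_{n+1}=o_n+\sum_{j\le n}\kappa_{nj}(v_j-u_j),\qquad\kappa_{nj}\ge0,\quad\sum_{j\le n}\kappa_{nj}\ge\Gamma_n,\tag{3.7}$$
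*where $\{o_n\}$ is bounded. Then for every $u_1$ there is a nonexpansive $T:H\to KC(H)$ with $F(T)\neq\emptyset$ for which $\{u_n\}$ is unbounded.*

*Proof.* Take $T=T_\psi$, with $\psi$ such that the search $\{\xi_n\}$ satisfies Lemma 3.1(i). If $\|u_n\|\le R$ for all $n$, then (3.4) gives
$$a_{n+1}\ge-\|o_n\|+\frac{\Gamma_n\min_{j\le n}\psi(\xi_j)^2}{4(R+1)}.$$
The right side is unbounded above, a contradiction. □

Suppose that each new evaluation point of a scheme is a prescribed convex combination of a fixed anchor and the earlier $u_j$ and $v_j$. By induction the scheme has the form (3.7), and we may take $\Gamma_n=\sum_j\kappa_{nj}$. For the Ishikawa and Noor iterations with outer weights bounded away from $0$, $\Gamma_n$ grows linearly. For Halpern's iteration with anchor weights $1/(n+1)$, $\Gamma_n=n/2$. These schemes therefore fail in dimension four under every deterministic rule.

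In infinite dimension every such scheme fails. Theorem 3.5 applies if $\{\Gamma_n\}$ is unbounded. If it is bounded, take the single-valued nonexpansive mapping that moves $x$ towards a distant point $p$ by $\min\{1,\|x-p\|\}$. By (3.7) the iterates never come near $p$.

We next show that a compact domain does not save (1.1).

**Theorem 3.6.** *Let $\alpha_n,\beta_n,\gamma_n\in[\tau,1-\tau]$ for some $\tau>0$, and let $\lambda_n>0$. There are a compact convex set $C\subset\mathbb R^5$ and a convex quadratic $f$ with the following property. For every $x_1\in C$ and every deterministic selection rule, there is a nonexpansive $T:C\to KC(C)$ such that, with $T_1=T_2=T_3=T$, the set $\mathcal F$ is nonempty and (1.1) does not converge to a point of $\mathcal F$.*

*Proof.* Apply Lemma 3.1 with $E=\mathbb R^3$ and $\Gamma_n=n$. Put
$$C=[-1,1]\times Z\times[0,1],\qquad f(a,\xi,b)=b^2.$$
The proximal step changes only $b$. Let $g(a,\sigma)=(1-\sigma^2)a+\sigma|\sigma|$. For a $\frac18$-Lipschitz function $\chi$ on $[0,1]$ with $\chi(0)=0$, define
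$$T(a,\xi,b)=\{g(a,\chi(\psi(\xi)))\}\times Z\times\{\psi(\xi)/2\}.$$
On $[-1,1]^2$ we have $|g|\le1$, $\partial_ag=1-\sigma^2$ and $|\partial_\sigma g|\le4|\sigma|$. So $g$ is $1$-Lipschitz as a function of $(a,4\sigma)$, and
$$\mathcal H(Tx,Tx')^2\le|a-a'|^2+\tfrac14\|\xi-\xi'\|^2+\tfrac14\|\xi-\xi'\|^2.$$
Thus $T$ is nonexpansive, and $\mathcal F=[-1,1]\times\{s\}\times\{0\}$.

Suppose that a rule gives convergence to a point of $\mathcal F$ for every pair $(\psi,\chi)$. List the evaluation points $w_1,z_1,y_1,w_2,\dots$ as $(a_j,\xi_j,b_j)$, with weights $t_j$. The last coordinate of $x_{n+1}$ is at least $\tau^3\psi(\xi_j)/2$ for each of the three evaluation points of cycle $n$. Hence $\psi(\xi_j)\to0$.

Say that $\chi$ has sign $\varepsilon=\pm1$ if $\chi(t)=\varepsilon t/24$ near $0$. For such a $\chi$ and all large $j$,
$$a_{j+1}-\varepsilon=\big(1-t_j\psi(\xi_j)^2/24^2\big)(a_j-\varepsilon).$$
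For fixed $\chi$ the points $\xi_j$ form a search. By Lemma 3.1(i), almost every $\psi$ has $\psi(\xi_j)>0$ for all $j$ and $\sum\psi(\xi_j)^2=\infty$. Call such a $\psi$ *typical* for $\chi$. Then $a_j\to\varepsilon$.

We now build one pair in stages. At stage $i$ we have a function $\chi_i$ of sign $\varepsilon_i=(-1)^i$, and finitely many of the $s_k$ have been fixed. These values have positive probability, so some $\psi$ compatible with them is typical for $\chi_i$. For this pair choose $n_i\ge i$ such that the first coordinate of $x_{n_i}$ is within $1/2$ of $\varepsilon_i$.

Choose $k$ beyond all fixed indices, so large that $\chi_i(t)=\varepsilon_it/24$ on $[0,r_k]$ and all $\xi_j$ used to compute $x_{n_i}$ lie outside $B(c_k,2r_k)$. Fix $s_1,\dots,s_k$ at their present values. Let $\chi_{i+1}$ equal $\chi_i$ on $[r_k,1]$, equal $-\varepsilon_it/24$ on $[0,r_k/2]$, and be affine in between, where its slope is $\pm\frac18$.

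The stages determine a limit pair $(\psi,\chi)$. By (3.3), its run reproduces every $x_{n_i}$. That run diverges, a contradiction. □

For the two customary rules, a disc in the plane and $f=0$ are enough.

**Theorem 3.7.** *Let $C=\{x\in\mathbb C:|x|\le2\}$. There is a nonexpansive $T:C\to KC(C)$, with $T0=\{0\}$ and with the closed unit disc as its fixed point set, that has the following property. Let $1<|u_1|\le2$, $t_n\in[0,1]$ and $\sum t_n=\infty$. In (3.5) let $v_n$ be the point of $Tu_n$ nearest to $u_n$. Then the cluster set of $\{u_n\}$ is the unit circle. Moreover, $v_{n+1}$ is also the point of $Tu_{n+1}$ nearest to $v_n$.*

*Proof.* For $0\le r\le2$ put $\delta=\max\{r-1,0\}$, $\phi(r)=\delta^3/40$ and $\rho(r)=r(1-\delta^4/10)$. Then $\frac1{10}\le d\rho/dr\le1$. Let $T$ have the circular sectors
$$T(re^{i\theta})=\{se^{i(\theta+\omega)}:0\le s\le\rho(r),\ \phi(r)\le\omega\le\pi/2\}$$
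as its values. The statements about $T0$ and $F(T)$ are immediate.

Let $x=re^{i\theta}$, $x'=r'e^{i\theta'}$ and $d=|e^{i\theta}-e^{i\theta'}|$, so that $|x-x'|^2=(r-r')^2+rr'd^2$. Given $y=se^{i(\theta+\omega)}\in Tx$, we find $y'\in Tx'$ with $|y-y'|\le|x-x'|$. If $r=0$, take $y'=0$. If $r'\le r$, take $y'=\min\{s,\rho(r')\}e^{i(\theta'+\omega)}$.

If $r'=r+h$ with $r,h>0$, take $y'=se^{i(\theta'+\max\{\omega,\phi(r')\})}$. Then $|y-y'|\le\rho(r)\big(d+\frac3{40}\delta'^2h\big)$, and the Cauchy–Schwarz inequality gives
$$\frac{|y-y'|^2}{|x-x'|^2}\le\Big(1-\frac{\delta^4}{10}\Big)^2\Big(\frac r{r'}+\frac9{400}\delta'^4\Big).$$
Since $r/r'\le1-h/2$ and $\delta'^4\le\delta^4+4h$, the last factor is at most $1+\delta^4/10$. Hence $T$ is nonexpansive.

By the law of cosines, the corner $\rho(r)e^{i(\theta+\phi(r))}$ is the point of $Tx$ nearest to $Re^{i(\theta+\phi(r)-\varepsilon)}$ whenever
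$$0\le\varepsilon\le\pi/2,\qquad R\cos\varepsilon\ge\rho(r).\tag{3.8}$$
This applies to $x$ itself, because $\cos\phi(r)\ge1-\delta^6/3200$. Write $r_n=|u_n|=1+\delta_n$. Then $u_{n+1}=\mu_nu_n$, where
$$\mu_n=1-t_n+t_n(1-\delta_n^4/10)e^{i\phi(r_n)}.$$
We have $1-t_n\delta_n^4/9\le\operatorname{Re}\mu_n\le|\mu_n|\le1-t_n\delta_n^4/10$ and $\operatorname{Im}\mu_n\le\arg\mu_n\le\operatorname{Im}\mu_n/\operatorname{Re}\mu_n$. Therefore
$$\frac{t_n\delta_n^4}{10}\le\delta_n-\delta_{n+1}\le\frac{t_n\delta_n^4}4,\qquad\frac{t_n\delta_n^3}{50}\le\arg\mu_n\le\frac{t_n\delta_n^3}{30}.\tag{3.9}$$
So $\delta_n$ stays positive and decreases to $0$. Since $\delta_{n+1}\ge\delta_n(1-t_n\delta_n^3/4)$, this forces $\sum t_n\delta_n^3=\infty$. The argument of $u_n$ thus tends to infinity with increments tending to $0$, and the cluster set is the unit circle.

Finally, the angle from $v_n$ to $v_{n+1}$ is $\varepsilon=\arg\mu_n-\phi(r_n)+\phi(r_{n+1})$. By (3.9), $0\le\phi(r_n)-\phi(r_{n+1})\le3t_n\delta_n^6/160$, so $0\le\varepsilon\le t_n\delta_n^3/30$. Hence
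$$\rho(r_n)(1-\cos\varepsilon)\le\varepsilon^2\le t_n\delta_n^4/100\le\rho(r_n)-\rho(r_{n+1}),$$
and (3.8) gives the last assertion. □

In this example $\operatorname{dist}(u_n,F(T))\to0$. So Theorems 3.2 and 3.4 of [1] both fail without the endpoint condition, even with nearest point selections.

It remains to show that escape to infinity can be prevented in the plane. Put $e(\theta)=(\cos\theta,\sin\theta)$ and $D=B(0,1/100)$. For $p\in D$ let
$$h_p(\theta)=\frac d{d\theta}\|e(\theta)-p\|=\Big\langle\frac{e(\theta)-p}{\|e(\theta)-p\|},e'(\theta)\Big\rangle.$$
This function is $1$-Lipschitz in $\theta$ and $2$-Lipschitz in $p$. It has integral zero over a period, and $|h_p|\le1/99$. The difference $h_p(\theta)-h_c(\theta)$ is positive, zero or negative according as $p$ lies to the right of, on, or to the left of the directed line from $c$ to $e(\theta)$.

For a nonempty compact $P\subset D$, put $h_P^+=\max_{p\in P}h_p$ and $h_P^-=\min_{p\in P}h_p$. A function $\sigma:\mathbb R\to\mathbb R$ is a *$P$-path* if $\sigma(\theta)-\theta$ is nonincreasing and $\sigma(\theta)\in\{h_p(\theta):p\in P\}$ for every $\theta$. Pointwise suprema and infima of $P$-paths are $P$-paths. Switching from one $P$-path to another, at a point where the second is not larger, also gives a $P$-path.

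**Lemma 3.8.** *For nonempty compact sets $D\supset P_1\supset P_2\supset\cdots$, one can choose $P_n$-paths $\sigma_n$, each depending only on $P_1,\dots,P_n$, such that $\sigma_n=h^+_{P_n}$ on $[2\pi,\infty)$, $\sigma_n=h^-_{P_n}$ on $(-\infty,-2\pi]$, and*
$$\sum_n\int_{-4\pi}^{4\pi}|\sigma_{n+1}-\sigma_n|\,d\theta\le M_0,\tag{3.10}$$
*where $M_0$ is an absolute constant.*

*Proof.* All constants in $O(\cdot)$ are absolute. We divide the indices into stages, and each stage into phases.

At the start of a stage, let $\ell$ be the larger of the horizontal and vertical widths of $P_n$. If $\ell=0$, then $P_n=\{p\}$ never changes, and we use $h_p$. Otherwise assume that the horizontal width is $\ell$; in the other case rotate the construction by $\pi/2$. The stage lasts while this width is at least $\ell/2$. Two stages at least halve $\ell$, and passing to the next stage contributes $O(\ell)$ to (3.10). So it suffices to show that one stage contributes $O(\ell)$.

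*Step 1: the phases.* At the start of a phase put $Q=\operatorname{conv}P_n$. The *depth* of a point is its distance from the vertical line supporting $Q$ on the right. The length $w(t)\le\ell$ of the vertical chord of $Q$ at depth $t$ is concave and continuous. Let $\delta\le\ell/4$ be the largest $t$ with $w(t)\ge4t$, so that $w(\delta)=4\delta$. Let $c=(c_1,c_2)$ be the midpoint of the chord at depth $\delta$. The phase lasts while $c\in\operatorname{conv}P_n$.

The choice of $\delta$, concavity and $w(2\delta)\ge0$ give $w(t)\le8\max\{t,\delta\}$. A segment from a rightmost to a leftmost point of $Q$ meets every vertical chord, and its slope is at most $2$ in absolute value. Hence a point $q\in Q$ of depth $t$ satisfies $|q_2-c_2|\le12\max\{t,\delta\}$. We obtain:

(a) points of $Q$ of depth at most $\delta$ lie in $B(c,13\delta)$;

(b) $0\le\max_{q\in Q}\langle q-c,e(\omega)\rangle\le2\delta$ for $|\omega|\le1/13$;

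(c) $B(c,\delta/4)\subset Q$.

For (c), note that $Q$ contains $c\pm(0,2\delta)$ and two points $c+(\pm\delta,y_\pm)$ of the segment, with $|y_\pm|\le4\delta$.

Let $Q',c',\delta'$ belong to the next phase. Since $c\notin Q'$, some line through $c$ has $Q'$ on one side. By (a), the chord of $Q$ on this line has an end within $13\delta$ of $c$. By (c), the part of $Q$ on the other side contains the point at height $\delta/4$ over $c$. The perimeters therefore satisfy
$$\operatorname{per}Q-\operatorname{per}Q'\ge\big(\sqrt{13^2+1/16}-13\big)\delta.$$
The perimeter is the integral of the support function, so (b) gives
$$\int_{-1/13}^{1/13}|\langle c-c',e(\omega)\rangle|\,d\omega\le\operatorname{per}Q-\operatorname{per}Q'+O(\delta+\delta').$$
The left side is a norm of $c-c'$. Summing over the phases of the stage, we get
$$\sum\delta+\sum\|c-c'\|=O(\ell).\tag{3.11}$$

*Step 2: the paths.* Let $P=P_n$ belong to the phase. Then $h_P^-\le h_c\le h_P^+$. Say that $q$ is *swept* between $\alpha$ and $\theta$ if $q\in[c,e(t)]$ for some $t$ between them. Consider $h_c(\theta)$ together with the values $h_q(\theta)$ of all $q\in P$ swept between $\alpha$ and $\theta$. Let $G_\alpha(\theta)$ be the largest of these numbers if $\theta\ge\alpha$, and the smallest if $\theta\le\alpha$.

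The function $G_\alpha$ is $1$-Lipschitz, because $h_q=h_c$ at the moment when $q$ is first swept. Once the segment $[c,e(\theta)]$ has made a half-turn, $G_\alpha$ equals $h_P^+$ on the right and $h_P^-$ on the left.

Call $\alpha$ a *pivot* if $[c,e(\alpha)]$ contains some $p\in P$. Then $h_p\ge h_c$ for a half-turn after $\alpha$, and $h_p\le h_c$ for a half-turn before it. Thus $G_\alpha$ is a $P$-path.

Let $L$ be the supremum of all $P$-paths that are at most $h_c$. For a pivot $\alpha$ we may switch from $G_\alpha$ to $h_P^-$ just after $\alpha$. Hence $G_\alpha\le L\le h_c$ on $(-\infty,\alpha]$, and $L(\alpha)=h_c(\alpha)$.

Put $\theta_\pm=\pm\arccos c_1$ and $G=G_{\theta_-}$. The points of $P$ swept between $\theta_-$ and $\theta_+$ are those of depth at most $\delta$. There is such a point, since $c\in\operatorname{conv}P$. Let $\alpha$ be the first pivot in $[\theta_-,\theta_+]$, and define
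$$\sigma_n=\min\{L,G\}\ \text{ on }(-\infty,\alpha),\qquad\sigma_n=G=G_\alpha\ \text{ on }[\alpha,\infty).$$
The function $\min\{L,G\}$ is a $P$-path, because $G<L$ implies $G<h_c$. Both pieces equal $h_c$ at $\alpha$. So $\sigma_n$ is a $P$-path, and it has the required values for $|\theta|\ge2\pi$.

*Step 3: the variation.* Let $\bar\sigma_n$ equal $h_P^-$ to the left of $\theta_-$, equal $h_c$ on $[\theta_-,\theta_+]$, and equal $h_P^+$ to the right of $\theta_+$. We claim that
$$|\sigma_n-\bar\sigma_n|\le26\delta.\tag{3.12}$$
To the right of $\theta_+$ the two functions coincide. On $[\theta_-,\theta_+]$, the function $\sigma_n$ lies between $h_c$ and $G_\alpha$, and (a) applies. For $\theta<\theta_-$ we have $h_P^-\le\sigma_n\le G\le h_c$. A point $q\in P$ with $h_q(\theta)<h_c(\theta)$ is swept within a half-turn after $\theta$, so either between $\theta$ and $\theta_-$ or between $\theta_-$ and $\theta_+$. In both cases $h_q(\theta)\ge G(\theta)-26\delta$. This proves (3.12).

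During a phase, $L$ decreases and $\alpha$ increases with $n$. The value $G(\theta)$ decreases if $\theta\ge\theta_-$ and increases otherwise. So for each $\theta$ the sequence $\sigma_n(\theta)$ has at most two monotone pieces, and its variation is at most twice its oscillation. By (3.12), the stage contributes to (3.10) at most
$$2\sum_n\int_{-4\pi}^{4\pi}|\bar\sigma_{n+1}-\bar\sigma_n|\,d\theta+O\Big(\sum\delta\Big).$$
The sequences $h^\pm_{P_n}(\theta)$ are monotone and vary by $O(\ell)$ during the stage. A change of phase moves $h_c$ and $\theta_\pm$ by $O(\|c-c'\|)$. Now (3.11) gives the bound $O(\ell)$. □

**Theorem 3.9.** *Let $\dim H\le2$, $\alpha_n,\beta_n,\gamma_n\in[\tau,1-\tau]$ with $0<\tau\le1/2$, and $\lambda_n\ge\lambda>0$. There is a deterministic selection rule with the following property. For all nonexpansive $T_1,T_2,T_3:C\to K(C)$ and every proper convex lower semicontinuous $f$ with $\mathcal F\ne\emptyset$, the sequence (1.1) is bounded and $\operatorname{dist}(x_n,\mathcal F)\to0$.*

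*Proof.* We may take $H=\mathbb R^2$. Write each of the four steps of a cycle as $u_{j+1}=(1-t_j)u_j+t_jv_j$ with $v_j\in A_j$. For the proximal step, $t_j=1/2$ and $A_j=\{2J_{\lambda_n}x_n-x_n\}$. The sets
$$\Pi_j=\{p:\operatorname{dist}(p,A_k)\le\|p-u_k\|\text{ for all }k\le j\}$$
are closed, decreasing and known to the rule. They contain $\mathcal F$, by nonexpansiveness and Lemma 2.1.

*Step 1: steering by one disc.* As long as $P_j=\Pi_j\cap D$ is nonempty, take $\sigma_j$ from Lemma 3.8 and put
$$\Phi_j(x)=\min_{\theta\in\mathbb R}\Big\{\int_0^\theta\sigma_j+\|x-e(\theta)\|\Big\}.$$
Over a period, $h^+_{P_j}$ has nonnegative integral and $h^-_{P_j}$ has nonpositive integral. So the minimum is attained in $[-4\pi,4\pi]$. It follows that $|\Phi_j(x)-\|x\||\le2$ and $\sum_j\sup|\Phi_{j+1}-\Phi_j|\le M_0$.

Suppose that $\|u_j\|\ge5/\tau$. Let $\theta\in[-4\pi,4\pi]$ be a minimizer for $x=u_j$, and put $e=e(\theta)$ and $\nu=(u_j-e)/\|u_j-e\|$. Minimality gives
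$$\sigma_j(\theta-)\le\langle\nu,e'(\theta)\rangle\le\sigma_j(\theta+).$$
A path can only jump down, so $\langle\nu,e'(\theta)\rangle=\sigma_j(\theta)=h_p(\theta)$ for some $p\in P_j$. Comparing $\theta$ with the polar angle of $u_j$ gives $\|u_j-e\|\le\|u_j\|-1/2$, and hence $\langle\nu,e\rangle>0$. Thus $\nu=(e-p)/\|e-p\|$. So $e$ lies on $[p,u_j]$, and $u_j-e=\mu(u_j-p)$ with $\mu\ge1-\tau/2$.

Since $p\in\Pi_j$, there is $v_j\in A_j$ with $\|v_j-p\|\le\|u_j-p\|$. This means $2\langle v_j-u_j,u_j-p\rangle\le-\|v_j-u_j\|^2$, so
$$\|u_{j+1}-e\|^2\le\|u_j-e\|^2-t_j(\mu-t_j)\|v_j-u_j\|^2,\qquad t_j(\mu-t_j)\ge\tau^2/2.$$

We now translate and rescale. There is $M=M(\tau)\geq1$ such that every disc $B(o,r)$, as long as it meets $\Pi_j$, has functions $\Phi_j$ with
$$|\Phi_j(x)-\|x-o\||\le Mr,\qquad\sum_j\sup|\Phi_{j+1}-\Phi_j|\le Mr.\tag{3.13}$$
Call $u_j$ *far* from the disc if $\|u_j-o\|\ge Mr$. In that case the disc *recommends* a point $v_j\in A_j$ for which
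$$\Phi_j(u_{j+1})\le\Phi_j(u_j)-\frac{\tau^2\|v_j-u_j\|^2}{4\|u_j-o\|}.\tag{3.14}$$
In particular, a run of steps that either follow this disc or stay put increases the distance from $o$ by at most $3Mr$.

*Step 2: the rule.* Enumerate the closed unit squares of the integer grid, and order the four closed quarters of each square. Let $Q_j^0$ be the first unit square that meets $\Pi_j$, and let $Q_j^{i+1}$ be the first quarter of $Q_j^i$ that meets $\Pi_j$. Since $\mathcal F\ne\emptyset$, for each $i$ the square $Q_j^i$ changes only finitely often. Let $D_j^i$ be the concentric disc of radius $2^{-i}$. These discs meet $\Pi_j$, and $D_j^{i+1}\subset D_j^i$.

The rule keeps a level $i$, initially $0$. At step $j$ it acts as follows.

1. If one of the squares of levels $0,\dots,i$ has just changed, lower $i$ to the least level at which this happened.
2. If $u_j$ is far from $D_j^{i'}$ for some $i'\ge i$, replace $i$ by the least such $i'$ and follow the recommendation of that disc.
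3. Otherwise $u_j$ is the common point of the discs. It then lies in $\Pi_j$, hence in $A_j$, and we take $v_j=u_j$.

*Step 3: the limit.* The level is lowered to any given value only finitely often. So it is eventually constant or tends to infinity.

In the first case, eventually every step follows one fixed disc or stays put. By (3.13) and (3.14), $\{u_j\}$ is bounded and $\sum\|v_j-u_j\|^2<\infty$.

In the second case fix $k$, and consider times so late that $D_j^k$ is constant and $i>k$ throughout. Just after the level rises to $i$, the point $u_j$ is not far from $D_j^{i-1}$. It is therefore within $(M+1)2^{-k}$ of the center of the current disc. Until the next rise the level does not increase, and at most four discs are used at each level. Switching to a disc of level $i$ moves the center by at most $4\cdot2^{-i}$, and following it adds at most $3M2^{-i}$ to the distance from the center. Summing over $i>k$, that distance remains $O(M2^{-k})$. The current center lies in $D_j^k$, and $k$ is arbitrary. Hence $\{u_j\}$ converges.

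In both cases $\{u_j\}$ is bounded and $v_j-u_j\to0$. If a subsequence of $\{x_n\}$ tends to $x$, so do the corresponding $w_n,z_n,y_n$. Continuity of the $T_i$ gives $x\in T_ix$ for $i=1,2,3$. For $p\in\mathcal F$, Lemma 2.1 gives
$$f(w_n)\le f(p)+\lambda^{-1}\|w_n-x_n\|\,\|p-w_n\|,$$
so $x$ minimizes $f$ by lower semicontinuity. All cluster points therefore lie in $\mathcal F$, which proves the theorem. □

**Remark 3.10.** Three questions are not settled here. We do not know whether Theorem 3.9 holds in dimension three, or whether some rule in the plane gives convergence to a single point. We also do not know whether some rule gives convergence for one mapping on a bounded set when $f=0$.
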